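\documentclass[10pt,twoside,twocolumn]{IEEEtran}
\usepackage{times,amssymb,amsmath,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\FS}{{\mathfrak S}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\id}{{\rm id}}
\begin{document}

\title{Improving the Gilbert--Varshamov Bound for Rank Modulation Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Barg and Mazumdar found the capacity of codes in permutations of $n$ elements under the Kendall tau distance. The existence part of their theorem rests on the Gilbert--Varshamov argument. We improve the Gilbert--Varshamov bound by an unbounded factor as $n\to\infty$, for all distances $2\le d\le\frac12\binom n2-n^{3/2+\eta}$, where $\eta>0$ is fixed. The factor is linear in $n$ when $d$ is proportional to $n$. It is asymptotic to $\min(\epsilon,\frac12)\,n\ln n$ for $d=\Theta(n^{1+\epsilon})$, $0<\epsilon<1$, and to $\frac12n\ln n$ for $d\sim\delta\binom n2$, $0<\delta<\frac12$. The proof combines a concentration inequality for Mallows permutations with a theorem of Campos, Jenssen, Michelen and Sahasrabudhe on independent sets. For a fixed number $t$ of errors we also obtain codes of size at least $(1-o(1))\,n!/((t+1)n^t)$.
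\end{abstract}

{\bfseries\itshape Index terms}---{\small\bf Gilbert--Varshamov bound, independent set, Kendall tau distance, Mallows distribution, rank permutation codes.}

\section{Introduction}
A permutation code is a subset of the symmetric group $\FS_n$ whose elements are far apart in a chosen metric. This paper concerns the {\em Kendall tau distance}
$$
 d_\tau(\sigma,\pi)=|\{i<j:(\sigma(i)-\sigma(j))(\pi(i)-\pi(j))<0\}|.
$$
If $\sigma(i)$ is read as the rank of the $i$th object, then $d_\tau(\sigma,\pi)$ is the least number of exchanges of consecutive ranks that turn $\sigma$ into $\pi$. Its largest value is $N=\binom n2$. Codes in this metric, called rank permutation codes, go back to Chadwick and Kurz \cite{CK}. They are used in the rank modulation scheme for flash memories \cite{JMSB,JSB}, where data is stored in the order of the cell charges and a small drift of the charges exchanges neighboring ranks.

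Let $A(n,d)$ be the largest size of a code in $\FS_n$ with minimum distance at least $d$, and let $V_r$ be the size of a ball of radius $r$. The main theorem of Barg and Mazumdar \cite{BM} says that $\ln A(n,d)/\ln n!$ tends to $1$, to $1-\epsilon$ and to $0$ when $d=O(n)$, $d=\Theta(n^{1+\epsilon})$ with $0<\epsilon<1$, and $d=\Theta(n^2)$, respectively. These limits are exact, so further progress has to concern the size $A(n,d)$ itself. The codes in that theorem come from the greedy procedure, which guarantees the Gilbert--Varshamov (GV) bound \cite{JSB,BM}
\begin{equation}\label{eq:gv}
 A(n,d)\ge n!/V_{d-1}.
\end{equation}

For small distances, algebraic constructions give more. Using the Bose--Chowla theorem, Barg and Mazumdar obtained codes of size $\Theta(n!/n^t)$ that correct a fixed number $t$ of errors, and Wang, Zhang, Yang and Ge \cite{WZYG} improved the constant. These bounds fall below (\ref{eq:gv}) once $d/\sqrt n\to\infty$. The constructions of Mazumdar, Barg and Z\'emor \cite{MBZ} are aimed at the optimal rate and at efficient decoding. Nguyen \cite{Ng} improved (\ref{eq:gv}) by a factor of order $\ln n$ when $d$ is fixed. For $\sqrt n\ll d\le\delta N$ with $\delta<\frac12$, we know of no published improvement of (\ref{eq:gv}) by an unbounded factor, other than through the parity inequality $A(n,2t)\ge\frac12A(n,2t-1)$ of \cite{JSB}.

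More is known in other spaces. Jiang and Vardy \cite{JV} improved the binary GV bound by a factor proportional to the logarithm of the volume of the ball. Tait, Vardy and Verstra\"ete \cite{TVV} gained a factor linear in $n$ for permutations with the Hamming distance. Kim, Liu and Tran \cite{KLT} showed how to derive results of this kind from concentration of measure. For sphere packings and spherical codes in dimension $n$, Campos, Jenssen, Michelen and Sahasrabudhe \cite{CJMS} gained a factor $(\frac12-o(1))n\ln n$.

\vspace*{1mm}{\em Our results.} For fixed $\eta>0$ and $2\le d\le N/2-n^{3/2+\eta}$, we show that the right-hand side of (\ref{eq:gv}) can be multiplied by
$$
 (1-o(1))\min\Big\{\ln V_{d-1},\;n\ln\frac{N-2d}{n^{3/2}}\Big\}.
$$
This raises the lower bound on $A(n,d)$ in each of the three regimes of \cite{BM}, the quadratic one being taken below half the diameter. For $d=\Theta(n^{1+\epsilon})$ the gain is asymptotic to $\min(\epsilon,\frac12)\,n\ln n$. The gain is polynomial in $n$, and it does not close the exponential gap between the known lower and upper bounds.

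We follow the plan of \cite{CJMS}: thin out the space at random, delete close pairs, and apply the theorem proved there on independent sets in graphs with small codegrees. This requires a bound on the intersection of two Kendall balls, a quantity that is not determined by the Kendall distance between the centers. Our main technical result bounds it in terms of the {\em Euclidean} distance between the centers.

We also refine the argument of \cite{BM,WZYG} for $t$ errors, replacing the constant $2t+1$ of \cite{WZYG} by $t+1$.

Section II collects facts about inversion vectors and proves a concentration inequality for the Mallows distribution. In Section III we estimate intersections of balls and prove the main theorem. Section IV treats $t$-error-correcting codes.

\section{Inversion vectors and the Mallows distribution}
We identify $\sigma\in\FS_n$ with the vector $(\sigma(1),\dots,\sigma(n))$, and write $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean and $\ell_1$ norms. Let $I(\sigma)=d_\tau(\sigma,\id)$ be the number of inversions of $\sigma$. Since $d_\tau(\rho\pi,\pi)=I(\rho)$, the ball of radius $r$ about $\pi$ is
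$$
 B_r(\pi)=\{\rho\pi: I(\rho)\le r\}.
$$

\subsection{Inversion vectors}
The {\em inversion vector} $x=x(\sigma)$ has the coordinates
$$
 x_j=|\{k>j:\sigma(k)<\sigma(j)\}|,\qquad 1\le j\le n.
$$
Let $v_0<\dots<v_{n-j}$ be the values that do not occur among $\sigma(1),\dots,\sigma(j-1)$. Then
\begin{equation}\label{eq:v}
 \sigma(j)=v_{x_j},\qquad v_a\le j+a\quad(0\le a\le n-j).
\end{equation}
Thus $\sigma\mapsto x(\sigma)$ is a bijection onto the set of integer vectors with $0\le x_j\le n-j$. The definitions give $I(\sigma)=\sum_jx_j$ and
\begin{equation}\label{eq:lip}
 \|x(\sigma)-x(\pi)\|_1\le d_\tau(\sigma,\pi).
\end{equation}

For $0\le r\le N$ we have
\begin{equation}\label{eq:vol}
 \Big(\frac r{en}\Big)^n\le V_r\le\binom{n-1+r}{r}\le e^n\Big(1+\frac rn\Big)^n.
\end{equation}
For the upper bound, drop the upper limits on $x_1,\dots,x_{n-1}$. For the lower bound, put $a=1+\lfloor r/n\rfloor\le n$ and count the inversion vectors with all coordinates below $a$. Their number is $\prod_{m=1}^n\min(m,a)\ge\prod_{m=1}^n(ma/n)\ge(a/e)^n$. Counting vectors of zeros and ones gives also
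\begin{equation}\label{eq:vol2}
 V_r\ge\binom{n-1}r,\qquad V_r\ge2^{\min(r,n-1)}.
\end{equation}

The number $K_n(k)$ of permutations with $k$ inversions is the coefficient of $z^k$ in $\prod_{m=1}^n(1+z+\dots+z^{m-1})$. A product of polynomials with positive log-concave coefficient sequences again has this property \cite{St}. Hence $K_n(0),\dots,K_n(N)$ is a positive log-concave sequence, symmetric about $N/2$.

\subsection{The Mallows distribution}
For $0<q\le1$ put
$$
 \theta=1-q,\qquad s_m=1+q+\dots+q^{m-1},\qquad L=s_n.
$$
From $s_{2h}\le2s_h$, $1=\theta s_m+q^m$ and $s_m\ge mq^m$ we get
\begin{equation}\label{eq:s}
 s_h\ge\frac{s_m}2\ \text{ if }h\ge\frac m2,\qquad \frac1{s_m}\le\theta+\frac1m.
\end{equation}
The {\em Mallows distribution} \cite{Ma} on $\FS_n$ with parameter $q$ is $\Pr(\sigma)=q^{I(\sigma)}/Z$, where $Z=s_1\cdots s_n$. Under it the coordinates $x_j$ are independent, and for $0\le a\le n-j$
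\begin{equation}\label{eq:x}
 \Pr(x_j=a)=\frac{q^a}{s_{n-j+1}},\qquad\Pr(x_j\ge a)\le q^a.
\end{equation}
The distribution is preserved by $\sigma\mapsto\sigma^{-1}$ and by the {\em reflection} $\sigma\mapsto\sigma^*$, where $\sigma^*(j)=n+1-\sigma(n+1-j)$, because both maps preserve $I$.

Estimates such as the following are well known; see, for instance, \cite{BP}.
\begin{lemma}\label{lem:point}
Let $\rho$ be a Mallows permutation in $\FS_m$, let $1\le i,k\le m$, and let $a$ be a positive integer. Then $\Pr(\rho(i)=k)\le2/s_m$, and each of the events $\rho(i)\ge i+a$ and $\rho(i)\le i-a$ has probability at most $q^a$.
\end{lemma}
\begin{IEEEproof}
In the first claim we may assume by reflection that $i\le(m+1)/2$. Given $\rho(1),\dots,\rho(i-1)$, every value of $\rho(i)$ has probability at most $1/s_{m-i+1}\le2/s_m$. Next, $\rho(i)\le i+x_i$ by (\ref{eq:v}), so (\ref{eq:x}) bounds the upper tail. Reflection gives the lower tail.
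\end{IEEEproof}

For a Mallows permutation $\sigma\in\FS_n$ let $\mu_j=\E\,\sigma(j)$. These means increase at a definite rate, even near the two ends.
\begin{lemma}\label{lem:mean}
For $1\le j<n$ we have $\mu_{j+1}-\mu_j\ge\theta L/16$.
\end{lemma}
\begin{IEEEproof}
By reflection the difference is the same for $j$ and for $n-j$, so assume that $j\le n/2$. Let $Y=\sigma(j+1)-\sigma(j)$. For $y>0$, exchanging the entries in positions $j$ and $j+1$ maps the event $Y=y$ onto the event $Y=-y$ and adds one inversion. Therefore $\Pr(Y=-y)=q\Pr(Y=y)$, and
$$
 \E Y=\frac{1-q}{1+q}\,\E|Y|\ge\frac\theta2\,\E|Y|.
$$
Given $\sigma(1),\dots,\sigma(j)$, every value of $\sigma(j+1)$ has probability at most $1/s_{n-j}\le2/L$. As $Y$ is a nonzero integer, $\Pr(|Y|\le y)\le4y/L$ for all real $y\ge0$. Hence $\E|Y|\ge\int_0^{L/4}(1-4y/L)\,dy=L/8$.
\end{IEEEproof}

\subsection{Concentration of linear statistics}
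The next proposition bounds the fluctuations of a Mallows permutation in every direction by $L$, up to a logarithmic factor. We need it for arbitrary coefficients and uniformly in $q$.
\begin{proposition}\label{prop:conc}
There is an absolute constant $n_0$ such that for all $n\ge n_0$, $0<q<1$ and nonzero $u\in{\mathbb R}^n$,
$$
 \Pr\Big(\Big|\sum_{j=1}^nu_j(\sigma(j)-\mu_j)\Big|\ge L\|u\|\ln^5n\Big)\le n^{-12}.
$$
\end{proposition}
\begin{IEEEproof}
Assume that $\|u\|=1$ and let $T=\sum_ju_j\sigma(j)$, so that $|T|\le n^{3/2}$. Put
$$
 \ell=\ln n,\qquad\gamma=e^{-\ell^2},\qquad G=\min\{n,\lceil\ell^2/\theta\rceil\}.
$$
Using (\ref{eq:s}) for the second inequality, we have
\begin{equation}\label{eq:G}
 \theta G\le\ell^2+1,\qquad G/L\le\ell^2+2.
\end{equation}
For a Mallows permutation $\rho\in\FS_m$ with $m\le n$, each of the events
\begin{equation}\label{eq:rare}
 x_i(\rho)\ge G,\qquad\rho(i)\ge i+G,\qquad\rho(i)\le i-G
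\end{equation}
has probability at most $\gamma$. Indeed, these events are impossible if $G=n$. Otherwise $q^G\le e^{-\theta G}\le\gamma$, and we use (\ref{eq:x}) and Lemma \ref{lem:point}.

(i) {\em The effect of one coordinate.} Let $\cF_j$ be the $\sigma$-algebra generated by $x_1,\dots,x_j$, or equivalently by the first $j$ entries of the permutation. Fix $1\le j<n$, put $m=n-j$, and let $v_0<\dots<v_m$ be as in (\ref{eq:v}). Define
$$
 \Phi_j(a)=\E[T\mid\cF_{j-1},\,x_j=a],\qquad0\le a\le m.
$$
Let $\rho_j\in\FS_m$ be the relative order of $\sigma(j+1),\dots,\sigma(n)$. Its inversion vector is $(x_{j+1},\dots,x_n)$, so it is a Mallows permutation independent of $\cF_j$.

Change $x_j$ from $a-1$ to $a$ and keep all the other coordinates. Then $\sigma(j)$ changes from $v_{a-1}$ to $v_a$. The $a$th smallest of the later entries changes from $v_a$ to $v_{a-1}$, and it stands in position $j+\rho_j^{-1}(a)$. No other entry changes. Therefore
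\begin{multline}\label{eq:diff}
 \Phi_j(a)-\Phi_j(a-1)\\=(v_a-v_{a-1})\big(u_j-\E\,u_{j+\rho_j^{-1}(a)}\big).
\end{multline}
Introduce the nonrandom numbers
\begin{align*}
 w_j&=\max_{1\le a\le\min(G,m)}\big(\E\,u^2_{j+\rho_j^{-1}(a)}\big)^{1/2},\\
 c_j&=2G(|u_j|+w_j),
\end{align*}
and let $\cA_j\in\cF_{j-1}$ be the event $v_0>j-G$. On $\cA_j$ we have $v_{\min(G,m)}-v_0\le2G$ by (\ref{eq:v}). Summing (\ref{eq:diff}), we find that on $\cA_j$
\begin{equation}\label{eq:osc}
 |\Phi_j(a)-\Phi_j(b)|\le c_j\qquad(0\le a,b\le\min(G,m)).
\end{equation}

(ii) {\em The sum of the $c_j^2$.} The permutation $\rho_j^{-1}$ also has the Mallows distribution. By Lemma \ref{lem:point} and (\ref{eq:s}), every value of $\rho_j^{-1}(a)$ has probability at most $2\theta+2/(n-j)$. If $a\le G$, then $\Pr(\rho_j^{-1}(a)>2G)\le\gamma$ by (\ref{eq:rare}). Thus
$$
 w_j^2\le\gamma+\Big(2\theta+\frac2{n-j}\Big)\sum_{k=j+1}^{\min(n,j+2G)}u_k^2.
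$$
Each $k$ occurs in the last sum for at most $2G$ values of $j$, and $\sum_{j<n}1/(n-j)\le1+\ell$. By (\ref{eq:G}), for large $n$,
$$
 \sum_jw_j^2\le n\gamma+4\theta G+2(1+\ell)\le5\ell^2,
$$
and consequently
\begin{equation}\label{eq:c}
 \sum_jc_j^2\le8G^2(1+5\ell^2)\le50L^2\ell^6.
\end{equation}

(iii) {\em Truncation.} We have $T-\E T=\sum_{j<n}D_j$, where $D_j=\Phi_j(x_j)-\E[\Phi_j(x_j)\mid\cF_{j-1}]$. Put $x_j'=\min(x_j,G)$ and
$$
 D_j'={\bf1}_{\cA_j}\big(\Phi_j(x_j')-\E[\Phi_j(x_j')\mid\cF_{j-1}]\big).
$$
The $D_j'$ are martingale differences, and $|D_j'|\le c_j$ by (\ref{eq:osc}). The Azuma--Hoeffding inequality and (\ref{eq:c}) give
$$
 \Pr\Big(\Big|\sum_jD_j'\Big|\ge\tfrac12L\ell^5\Big)\le2e^{-\ell^4/400}.
$$
By (\ref{eq:rare}), with probability at least $1-2n\gamma$ we have $x_k<G$ and $\sigma(k)>k-G$ for all $k$. In that case $x_j'=x_j$ for every $j$. Also, every $\cA_j$ occurs, because the value $v_0$ at step $j$ equals $\sigma(k)$ for some $k\ge j$. Then
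\begin{align*}
 |D_j-D_j'|&=\big|\E[\Phi_j(x_j)-\Phi_j(x_j')\mid\cF_{j-1}]\big|\\
 &\le2n^{3/2}\Pr(x_j>G)\le2n^{3/2}\gamma,
\end{align*}
so the two sums differ by at most $2n^{5/2}\gamma<\frac12L\ell^5$. The probability in the statement is therefore at most $2n\gamma+2e^{-\ell^4/400}$, which is below $n^{-12}$ for large $n$.
\end{IEEEproof}

\section{A lower bound on the size of rank permutation codes}
For $1\le d<N/2$ let
$$
 \Lambda(n,d)=\min\Big\{\ln V_{d-1},\;n\ln\frac{N-2d}{n^{3/2}}\Big\}.
$$
The following theorem is our main result. Its proof occupies Sections \ref{sec:ball}--\ref{sec:gain}.
\begin{theorem}\label{thm:main}
Fix $\eta>0$. As $n\to\infty$, uniformly in $2\le d\le N/2-n^{3/2+\eta}$,
\begin{equation}\label{eq:main}
 A(n,d)\ge(1-o(1))\,\Lambda(n,d)\,\frac{n!}{V_{d-1}}.
\end{equation}
Moreover, for fixed $\delta$ and $\epsilon$, the factor $\Lambda(n,d)$ is asymptotic to
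\begin{equation}\label{eq:cases}
 \begin{cases}
 g(\delta)\,n&\text{if }d\sim\delta n,\ \delta>0,\\
 \min(\epsilon,\frac12)\,n\ln n&\text{if }d=\Theta(n^{1+\epsilon}),\ 0<\epsilon<1,\\
 \frac12\,n\ln n&\text{if }d\sim\delta N,\ 0<\delta<\frac12,
 \end{cases}
\end{equation}
where $g(\delta)=(1+\delta)\ln(1+\delta)-\delta\ln\delta$.
\end{theorem}

{\em Remark.} For even $d\ge4$, the parity inequality of \cite{JSB} turns (\ref{eq:gv}) into $A(n,d)\ge n!/(2V_{d-2})$. Applying the theorem with distance $d-1$ improves this bound too, by the factor $(1-o(1))\Lambda(n,d-1)$.

\subsection{Comparing a ball with the Mallows distribution}\label{sec:ball}
We first choose $q$ so that the Mallows distribution dominates the uniform distribution on a given ball, up to a factor $n^2$.
\begin{lemma}\label{lem:ball}
Let $n$ be sufficiently large and let $0\le r\le N/2-2n^{3/2}\ln n$ be an integer. There is a $q\in(0,1)$ such that
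\begin{equation}\label{eq:dom}
 \Pr(\rho)\ge\frac1{n^2V_r}\quad\text{for all }\rho\in B_r(\id)
\end{equation}
and
\begin{equation}\label{eq:theta}
 \frac1\theta\le24\Big(1+\frac rn\Big)\frac N{N-2r}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Take $q=K_n(r)/K_n(r+1)$. By symmetry and log-concavity, $q\le1$ and the sequence $K_n(k)q^k$ attains its maximum at $k=r$. Hence
\begin{equation}\label{eq:mode}
 \Pr(I=r)\ge1/(N+1)\ge n^{-2}.
\end{equation}
If $I(\rho)\le r$, then $\Pr(\rho)\ge q^r/Z=\Pr(I=r)/K_n(r)$, which gives (\ref{eq:dom}).

The variable $I$ is a sum of $n$ independent variables with values in $[0,n]$. By Hoeffding's inequality,
$$
 \Pr(I\le\E I-n^{3/2}\ln n)\le e^{-2\ln^2n}<n^{-2},
$$
so (\ref{eq:mode}) forces $\E I\le r+n^{3/2}\ln n$. On the other hand, every possible value of $x_j$ has probability at least $q^n/(n-j+1)$, whence $\E I\ge q^nN/2$. It follows that
\begin{equation}\label{eq:qn}
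 1-q^n\ge\frac{N-2r-2n^{3/2}\ln n}N\ge\frac{N-2r}{2N}.
\end{equation}
In particular, $q<1$.

Let $h=\lceil n/2\rceil$. For $j\le h$, every value of $x_j$ has probability at most $2/L$ by (\ref{eq:s}) and (\ref{eq:x}). Using (\ref{eq:mode}) again,
\begin{align*}
 n^{-2}&\le\Pr(x_1+\dots+x_h\le r)\\
 &\le\binom{r+h}h\Big(\frac2L\Big)^h\le\Big(\frac{2e(1+r/h)}L\Big)^h.
\end{align*}
Thus $L\le4e\,n^{2/h}(1+r/n)\le12(1+r/n)$ for large $n$. Since $1/\theta=L/(1-q^n)$, this and (\ref{eq:qn}) prove (\ref{eq:theta}).
\end{IEEEproof}

\subsection{Intersections of balls and the Euclidean distance}\label{sec:int}
Put
$$
 R=800\Big(1+\frac rn\Big)\frac N{N-2r}\ln^5n.
$$
We show that two Kendall balls whose centers are at Euclidean distance at least $R$ are almost separated by a hyperplane. The general idea of bounding intersection volumes by concentration appears in \cite{KLT}.
\begin{proposition}\label{prop:int}
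Let $n$ be sufficiently large and let $r$ be as in Lemma \ref{lem:ball}. If $\sigma,\pi\in\FS_n$ and $\|\pi-\sigma\|\ge R$, then
$$
 |B_r(\sigma)\cap B_r(\pi)|\le2n^{-10}V_r.
$$
\end{proposition}
\begin{IEEEproof}
Take $q$ from Lemma \ref{lem:ball} and let $u=\pi-\sigma$. By (\ref{eq:theta}), $\theta\|u\|\ge32\ln^5n$. For $\alpha\in\{\sigma,\pi\}$ put $b_\alpha=\sum_ju_j\mu_{\alpha(j)}$. Lemma \ref{lem:mean} gives
\begin{align*}
 b_\pi-b_\sigma&=\sum_j(\pi(j)-\sigma(j))(\mu_{\pi(j)}-\mu_{\sigma(j)})\\
 &\ge\frac{\theta L}{16}\|u\|^2\ge2L\|u\|\ln^5n.
\end{align*}
So every $\omega\in\FS_n$ satisfies
\begin{equation}\label{eq:far}
 \Big|\sum_ju_j\omega(j)-b_\alpha\Big|\ge L\|u\|\ln^5n
\end{equation}
for at least one $\alpha\in\{\sigma,\pi\}$.

Fix $\alpha$, and write a point of $B_r(\alpha)$ as $\omega=\rho\alpha$ with $\rho\in B_r(\id)$. Then
$$
 \sum_ju_j\omega(j)-b_\alpha=\sum_ku_{\alpha^{-1}(k)}(\rho(k)-\mu_k).
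$$
By Proposition \ref{prop:conc}, the set of $\rho$ for which (\ref{eq:far}) holds has Mallows probability at most $n^{-12}$. By (\ref{eq:dom}), it contains at most $n^{-10}V_r$ points of $B_r(\id)$. Adding the bounds for the two choices of $\alpha$ proves the claim.
\end{IEEEproof}

Let $U$ be the number of vectors $u\in{\mathbb Z}^n$ with $\|u\|\le R$. For a given $\sigma$, the proposition applies to all but at most $U$ permutations $\pi$. Next we compare $U$ with $V_r$.
\begin{lemma}\label{lem:U}
Fix $\eta>0$, let $r=d-1$, and suppose that $r\ge n^{1/3}$ and $d\le N/2-n^{3/2+\eta}$. Then, uniformly in $d$,
$$
 \ln(V_r/U)\ge(1-o(1))\Lambda(n,d),
$$
and $\Lambda(n,d)\ge n^{1/3}\ln2$ for large $n$.
\end{lemma}
\begin{IEEEproof}
The last claim follows from (\ref{eq:vol2}) and $N-2d\ge2n^{3/2}$.

Suppose first that $r\le n^{11/10}$, so that $R=O(n^{1/10}\ln^5n)$. An integer vector with $\|u\|\le R$ has $\|u\|_1\le R^2$. It is therefore a sum of $\lfloor R^2\rfloor$ terms, each of which is zero or a signed coordinate vector. Hence
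$$
 \ln U\le R^2\ln(2n+1)=o(n^{1/3}),
$$
and $\ln(V_r/U)=(1-o(1))\ln V_r$ by (\ref{eq:vol2}).

Now let $r>n^{11/10}$ and put $\lambda=(N-2r)/n^{3/2}$. Since $\|u\|_1\le\sqrt n\,\|u\|$,
$$
 U\le2^n\binom{n+\lfloor R\sqrt n\rfloor}n\le(2e)^n\Big(1+\frac R{\sqrt n}\Big)^n.
$$
We also have $R/\sqrt n\le800\,r(\ln^5n)/(n\lambda)$, so
$$
 \frac1n\ln U\le\max\Big\{0,\ln\frac r{n\lambda}\Big\}+O(\ln\ln n).
$$
By (\ref{eq:vol}), $\frac1n\ln V_r=\ln(r/n)+O(1)$. With $\xi=\min\{\ln(r/n),\ln\lambda\}$ we obtain
\begin{align*}
 \ln(V_r/U)&\ge n\xi-O(n\ln\ln n),\\
 \Lambda(n,d)&\le n\xi+O(n).
\end{align*}
As $\xi\ge\min(\frac1{10},\eta)\ln n$, the lemma follows.
\end{IEEEproof}

\subsection{Codes from independent sets}\label{sec:ind}
We use the following result \cite[Theorem 1.3]{CJMS}.
\begin{theorem}\label{thm:cjms}
(Campos, Jenssen, Michelen and Sahasrabudhe) Let $H$ be a graph on $M$ vertices with maximum degree at most $\Delta$, in which any two distinct vertices have at most $2^{-7}\Delta(\ln\Delta)^{-7}$ common neighbors. Then $H$ has an independent set of size at least $(1-o(1))M(\ln\Delta)/\Delta$, where $o(1)\to0$ as $\Delta\to\infty$.
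\end{theorem}

We can now prove (\ref{eq:main}). Put $r=d-1$ and suppose first that $r\ge n^{1/3}$. Let
$$
 p=\frac1{nU},\qquad W=pV_r.
$$
By Lemma \ref{lem:U}, for large $n$,
\begin{equation}\label{eq:W}
 \ln W\ge(1-o(1))\Lambda(n,d)\ge n^{1/4}.
\end{equation}
In particular, $p\ge1/V_r\ge1/n!$.

Form a random set $S\subset\FS_n$ by including each permutation independently with probability $p$. Let $S'$ consist of the points of $S$ that have no other point of $S$ within Euclidean distance $R$. By the union bound,
$$
 \E|S'|\ge p\,n!\,(1-pU)=p\,n!\,(1-1/n).
$$
Call $S$ {\em regular} if it has the following two properties:

(a) every ball of radius $r$ contains at most $(1+1/n)W$ points of $S$;

(b) whenever $\|\pi-\sigma\|\ge R$, the set $B_r(\sigma)\cap B_r(\pi)$ contains at most $4n^{-10}W$ points of $S$.

The counts in (a) are binomial with mean $W$. Those in (b) are binomial with mean at most $2n^{-10}W$, by Proposition \ref{prop:int}. A binomial variable with mean at most $\nu$ exceeds $(1+y)\nu$, where $0<y\le1$, with probability at most $e^{-y^2\nu/3}$. Since $W\ge\exp(n^{1/4})$, for large $n$ the probability that $S$ is not regular is at most
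$$
 n!\,e^{-W/(3n^2)}+(n!)^2e^{-2W/(3n^{10})}\le\frac1{n\cdot n!}\le\frac pn.
$$
Irregular sets thus contribute at most $p\,n!/n$ to $\E|S'|$. So we can fix a regular $S$ with $|S'|\ge p\,n!\,(1-2/n)$.

Let $H$ be the graph on $S'$ in which two distinct permutations are adjacent if their Kendall distance is at most $r$. By (a), its degrees are at most $\Delta=\lceil(1+1/n)W\rceil$. Since $W\le n!/n$, we have $\ln\Delta\le n\ln n$. Distinct points of $S'$ are at Euclidean distance greater than $R$, so by (b) the number of their common neighbors is at most
$$
 4n^{-10}\Delta\le2^{-7}\Delta(\ln\Delta)^{-7}
$$
for large $n$. An independent set of $H$ is a code with distance at least $d$. Theorem \ref{thm:cjms} gives
$$
 A(n,d)\ge(1-o(1))\frac{p\,n!\ln W}W=(1-o(1))\frac{n!}{V_r}\ln W,
$$
and (\ref{eq:main}) follows from (\ref{eq:W}).

For $r<n^{1/3}$, algebraic codes already exceed the claimed bound. If $r=1$, then $V_1=n$ and the $n!/2$ even permutations suffice. For $r\ge2$ put $t=\lceil r/2\rceil$. We apply Theorem \ref{thm:t}, whose proof does not depend on this section, with a power of two $Q\in[n,2n)$. This gives
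$$
 A(n,d)\ge\frac{n!}{2(t+1)(2n)^t}\ge\frac{n!}{(8n)^t}.
$$
By (\ref{eq:vol}) and (\ref{eq:vol2}), $((n-1)/r)^r\le V_r\le n^r$. It is therefore enough to check that for large $n$
$$
 \Big(\frac{n-1}r\Big)^r\ge(8n)^t\,r\ln n.
$$
For $2\le r\le5$ this holds because $t\le r-1$. For $6\le r<n^{1/3}$ we have $t\le7r/12$. The right-hand side is then at most $(16n^{7/12}\ln n)^r$, while the left-hand side is at least $(n^{2/3}/2)^r$. This proves (\ref{eq:main}) in all cases.

\subsection{The size of the gain}\label{sec:gain}
It remains to verify (\ref{eq:cases}). In all three cases the second term in the definition of $\Lambda(n,d)$ equals $\frac12n\ln n+O(n)$. In the last two cases, (\ref{eq:vol}) gives $\ln V_{d-1}=n\ln(d/n)+O(n)$, which is asymptotic to $\epsilon n\ln n$ and to $n\ln n$, respectively.

In the first case let $r=d-1\sim\delta n$ and take $q$ from Lemma \ref{lem:ball}. By (\ref{eq:theta}), $q$ is bounded away from $1$, so $\prod_{m\ge1}(1-q^m)\ge c$ for some $c=c(\delta)>0$. Thus
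$$
 Z\ge c(1-q)^{-n}\ge c\binom{n-1+r}rq^r.
$$
Applying (\ref{eq:dom}) to a permutation with $r$ inversions, we get $V_r\ge n^{-2}Zq^{-r}$. Together with (\ref{eq:vol}) and Stirling's formula, this shows that
$$
 \ln V_r=\ln\binom{n-1+r}r+O(\ln n)=g(\delta)n+o(n).
$$
Theorem \ref{thm:main} is proved.

\section{Larger $t$-error-correcting codes}
The construction of \cite{BM} imposes on the inversion vector a congruence whose coefficients come from the following theorem \cite{BC}.
\begin{theorem}\label{thm:bc}
(Bose and Chowla) Let $t\ge1$, let $Q$ be a prime power, and put $m=(Q^{t+1}-1)/(Q-1)$. There are residues $h_0=0,h_1,\dots,h_Q$ modulo $m$ such that distinct multisets of $t$ indices from $\{0,\dots,Q\}$ give distinct sums of the $h_i$ modulo $m$.
\end{theorem}

Barg and Mazumdar partition $\FS_n$ into $t(t+1)m$ or $t(t+2)m$ codes, according to the parity of $t$. Wang et al.\ \cite{WZYG} reduce the number to $(2t+1)m$ by fixing $I(\sigma)$ modulo $2t+1$ in a separate check. We modify their argument by assigning $h_0$ to no coordinate. Sums with different numbers of terms can then be compared, and one code can contain two consecutive values of $I(\sigma)$.

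\begin{theorem}\label{thm:t}
Let $n\ge2$ and $t\ge1$, let $Q\ge n-1$ be a prime power, and put $m=(Q^{t+1}-1)/(Q-1)$. Then
$$
 A(n,2t+1)\ge\frac{n!}{(t+1)m}.
$$
In particular, for fixed $t$ and $n\to\infty$,
$$
 A(n,2t+1)\ge(1-o(1))\frac{n!}{(t+1)n^t}.
$$
\end{theorem}
\begin{IEEEproof}
For $0\le a\le t$ and a residue $b$ modulo $m$, let $C_{a,b}$ be the set of permutations $\sigma$ such that
\begin{gather*}
 I(\sigma)\equiv2a\ \text{ or }\ 2a+1\pmod{2t+2},\\
 \sum_{j=1}^{n-1}h_jx_j(\sigma)\equiv b\pmod m.
\end{gather*}
These $(t+1)m$ sets partition $\FS_n$, so it suffices to show that each of them has distance at least $2t+1$.

Let $\sigma,\pi\in C_{a,b}$ with $d_\tau(\sigma,\pi)\le2t$, and put $z=x(\sigma)-x(\pi)$. Then $z_n=0$, and $\|z\|_1\le2t$ by (\ref{eq:lip}). The integer $k=\sum_jz_j=I(\sigma)-I(\pi)$ satisfies $|k|\le2t$ and is congruent to $0$ or $\pm1$ modulo $2t+2$. Hence $|k|\le1$. The positive and negative parts of $z$ have the integer norms $\|z^\pm\|_1=(\|z\|_1\pm k)/2$, which are therefore at most $t$. Moreover,
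$$
 \sum_{j=1}^{n-1}h_jz_j^+\equiv\sum_{j=1}^{n-1}h_jz_j^-\pmod m.
$$
Pad each side to exactly $t$ terms with copies of $h_0=0$. Theorem \ref{thm:bc} gives $z^+=z^-$, so $z=0$ and $\sigma=\pi$.

For the last claim, the prime number theorem supplies a prime $Q\ge n-1$ with $Q=(1+o(1))n$.
\end{IEEEproof}

For fixed $t$ this improves the bound of \cite{WZYG} asymptotically by the factor $(2t+1)/(t+1)$. The cases $t=1,2$ have predecessors. For $t=1$ the constant $2$ is already attained in \cite{JSB}. For $t=2$ the constant $3$ was proposed in \cite{WZYG}, subject to a conjecture about finite fields, and for infinitely many $n$ it follows through (\ref{eq:lip}) from the packings of Lee spheres of Xiao and Zhou \cite{XZ}. The sphere packing bound is asymptotic to $t!\,n!/n^t$, so Theorem \ref{thm:t} is within a factor $(1+o(1))(t+1)!$ of it.

\end{document}
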